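\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\def\eps{\varepsilon}
\def\Deps{\Delta\varepsilon}
\def\Dphi{\Delta\phi}

\begin{document}

\title{Sharp Threshold for Breaking Synchrony in Large Random Inhibitory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the coupling disorder at which the periodic firing patterns that emerge from synchrony break down in large random networks of pulse-coupled oscillators. We assume a concave interaction function, inhibitory couplings within constant factors of their mean, a mean degree $k$ that is at least a power of the network size $N$, and a delay $\tau$ below a fixed fraction of the free period, with $k\tau\to\infty$ or $k\tau\to0$. With probability tending to one, a network started from synchrony converges to an exponentially stable pattern below an explicit critical disorder, whereas above it the spread of firing times exceeds any fixed multiple of $\tau$ within a bounded number of cycles. The transition lies in the inhibitory range only if $\tau=O(\sqrt{\ln N/k})$. For $k\tau\to\infty$ the critical extent of the pattern is $2\tau/(1+\sqrt{\ln(1/\tau)/\ln N})$. For global coupling at fixed disorder this gives $(4-2\sqrt2)\tau$ in place of the previously predicted $\tau$.
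\end{abstract}

\maketitle

Networks of pulse-coupled oscillators \cite{MS} are among the few models in which one can follow exactly how wiring shapes the timing of activity. With delayed inhibition, a concave interaction function and equal total inputs, they have a stable synchronous state \cite{TWG,TW}. Denker, Timme, Diesmann, Wolf and Geisel \cite{D} found that heterogeneous couplings deform this state into a periodic firing pattern, which widens with the disorder and then collapses. They computed the pattern to first order and showed its linear stability against perturbations that keep the firing order. They attributed the collapse to the first pulse that reaches an oscillator before it has fired. This gave a critical extent equal to the delay $\tau$ for global coupling, and an approximate upper bound $(1+\sqrt{2/k})\tau$ for random graphs of degree $k$. Later work characterized the networks that support a prescribed pattern \cite{MT06}, proved asymptotic stability of nondegenerate periodic patterns in strongly connected inhibitory networks \cite{MT10}, and argued that generic trajectories approach periodic orbits \cite{JMT}. Heterogeneity has also been studied in related models \cite{Chow,LAT,BMM}. To our knowledge, none of this work rigorously locates the collapse or identifies the state reached from synchrony.

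This Letter locates the collapse, including the leading constant, for large inhibitory random networks of polynomial degree, outside the crossover in which $k\tau$ is of order one. Below the threshold we prove convergence from synchrony to an exactly periodic pattern, and nonlinear stability at a rate independent of the network size. The criterion of \cite{D} turns out to be correct if $k\tau\to0$. If $k\tau\to\infty$, stable patterns survive the arrival of early pulses, and a different law holds. In that case we also show that slightly stronger disorder unlocks the slowest oscillator for good, while nearly all others keep firing together.

Consider $N$ oscillators on a directed graph without loops. Each connection $j\to i$ is present ($C_{ij}=1$) independently with probability $p\in(0,1]$. Oscillator $i$ has the input set $I_i$ of size $k_i$, and $k=pN$. Phases grow at unit speed. At phase $1$ an oscillator fires and is reset to $0$. A pulse from $j$ reaches $i$ after the delay $\tau$ and changes its phase $\phi$ to $H_{w_{ij}}(\phi)$, where
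\begin{equation}
H_w(\phi)=U^{-1}(U(\phi)-w),\qquad w_{ij}=-\eps_{ij}.
\end{equation}
If a firing and an arrival coincide, the firing comes first. The interaction function $U$ is $C^2$ and maps an interval $(\phi_-,1]$, $-\infty\le\phi_-<0$, onto $(-\infty,1]$, with $U(0)=0$ and $U'>0>U''$. This covers leaky integrate-and-fire neurons and the logarithmic function used in \cite{D}.

As in \cite{D}, the couplings are
\begin{equation}
\eps_{ij}=(\hat\eps+\Deps J_{ij})\,C_{ij}/k_i,\qquad \bar w:=-\hat\eps>0 .
\end{equation}
The $J_{ij}$ are independent of each other and of the graph. They have a common density on $[-1,1]$ with mean zero and variance $v$, where $v=1/3$ in \cite{D}. We fix $U$, $\bar w$, this density, and numbers $\alpha>0$, $\theta<1$, $\tau_0<1$. The parameters $k$, $\tau$, $\Deps$ may depend on $N$, subject to the standing assumptions
\begin{equation}
k\ge N^\alpha,\qquad 0<\tau\le\tau_0,\qquad 0<\Deps\le\theta\bar w,\qquad\text{and either } k\tau\to\infty\text{ or }k\tau\to0 .
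\label{ass}
\end{equation}
The letters $c$ and $K$ denote positive constants independent of $N$, which may change from line to line. Error terms refer to $N\to\infty$ and are uniform over oscillators, cycles and initial states. We write $\osc x=\max_ix_i-\min_ix_i$. A scalar added to a vector is added to each entry.

With the total inhibition $W_i=\sum_jw_{ij}$, define
\begin{equation}
\Gamma=U'(H_{\bar w}(\tau))-U'(\tau)\in[c,K],\qquad
g_i=\frac{W_i-\bar w}{\Gamma},\qquad
R=\frac{\Deps}{\Gamma}\sqrt{\frac{2v\ln N}{k}} .
\end{equation}
To leading order, $g_i$ will be the lag of oscillator $i$ in the pattern and $R$ the largest lag. Note that $R\to0$. Put
\begin{equation}
\beta=\sqrt{\frac{\ln(1/\tau)}{\ln N}},\qquad \gamma=\frac{\ln k}{\ln N},\qquad
B=\begin{cases}1+\beta& \text{if }k\tau\to\infty,\\ \sqrt{2(1+\gamma)}& \text{if }k\tau\to0,\end{cases}
\end{equation}
so that $1\le B\le2$ for large $N$. The critical disorder and the critical extent are
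\begin{equation}
\Deps_c=\frac{\Gamma\tau}{B}\sqrt{\frac{k}{2v\ln N}},\qquad \Dphi_c=\frac{2\tau}{B} .
\label{crit}
\end{equation}
Thus $\Deps/\Deps_c=BR/\tau$.

We describe an oscillator by its \emph{scheduled time} $x_i=t+1-\phi_i(t)$, at which it would fire without further input. Fix $\eta\in(0,1/2]$. An initial state is \emph{near-synchronous} if no pulse is in transit and, for some origin of time and some $a\in[0,1]$,
\begin{equation}
|x_i-ag_i|\le\tfrac{\eta}{10}\min(R,\tau)\quad\text{for all }i.
\label{init}
\end{equation}
Exact synchrony has $a=0$. Other values of $a$ allow one to start from the pattern formed at a weaker disorder. Let $t_i(0)<t_i(1)<\dots$ be the firing times of $i$. We call the vector $t(n)$ the $n$-th \emph{volley} and $\osc t(n)$ its extent.

\begin{theorem}
Assume (\ref{ass}) and fix $L\ge1$. With probability tending to one, the following holds for all near-synchronous initial states.

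(a) If $\Deps\le(1-\eta)\Deps_c$, then $t(n)-nT\to t^\infty$ for some $T$ and $t^\infty$. The limit is a periodic orbit of the network in which every oscillator fires once per period, and
\begin{equation}
t_i^\infty=\mathrm{const}+g_i+o(R),\qquad \osc t^\infty=(1+o(1))\frac{\Deps}{\Deps_c}\,\Dphi_c .
\label{shape}
\end{equation}
Up to a time shift, all sufficiently small perturbations of the phases between volleys decay exponentially, at a rate bounded below independently of $N$. They need not keep the firing order.

(b) If $\Deps\ge(1+\eta)\Deps_c$, then one of the volleys $0,\dots,n_0$ has extent greater than $L\tau$. Here $n_0$ depends on neither $N$ nor $L$.
\end{theorem}

\begin{theorem}
Assume (\ref{ass}) with $k\tau\to\infty$, and let
\begin{equation}
1+\eta\le\frac{\Deps}{\Deps_c}\le(1-\eta)\frac{1+\beta}{2\beta}.
\label{window}
\end{equation}
There is a constant $c_0>0$ such that, with probability tending to one, the following holds for all near-synchronous initial states. A core of all but $o(\tau N)$ oscillators fires forever in volleys of extent $O(\tau)$. The oscillator $i_*$ with the largest total inhibition never locks to these volleys: for every core oscillator $j$ and every integer $d$, one has $|t_{i_*}(n+d)-t_j(n)|>c_0$ for infinitely many $n$.
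\end{theorem}

At fixed delay $\Deps_c\to\infty$, so Theorem 1(a) covers every disorder allowed by (\ref{ass}). At fixed disorder the transition occurs at a delay of order $\sqrt{\ln N/k}$, where $k\tau\to\infty$ and $\beta^2=\gamma/2+o(1)$. For fixed $p$, including global coupling, it follows that
\begin{equation}
\Dphi_c/\tau\to4-2\sqrt2\approx1.17,
\end{equation}
and the factor $(1+\beta)/2\beta$ in (\ref{window}) tends to about $1.21$. The estimates of \cite{D}, in contrast, give $\Dphi_c/\tau\to1$. They are exceeded by a constant factor whenever $B$ stays away from $2$ and the transition lies in the allowed range.

The origin of (\ref{crit}) can be seen informally. Call a pulse \emph{early} if it arrives before its target has fired in the same volley. A fraction of about $N^{-u^2}$ of the oscillators fires before $-uR$. The slowest oscillator fires near $R$, and each early pulse postpones it by order $1/k$. If $k\tau\to0$, a single such pulse is too much. If $k\tau\to\infty$, early pulses are harmless while their fraction stays below $\tau=N^{-\beta^2}$, that is, while $\tau-R>\beta R$. They do, however, make the return map discontinuous. The main step of the proof is to show that the set of early pulses eventually stops changing.

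We begin with the response of one oscillator. Extend $U$ to a $C^2$ function on $(\phi_-,2]$ with $U'>0>U''$, and fix $0<\delta_0<\min(-\phi_-,1-\tau_0)$. A pulse of weight $w$ arriving at time $u$ changes a scheduled time $x$ to $x+P_w(u+1-x)$, where $P_w(\phi)=\phi-H_w(\phi)$. Let $\Psi(x;S)$ be the result of applying a set $S$ of pulses $(u_j,w_j)$ in order of arrival, ignoring the threshold. We use $\Psi$ on the convex domain where $\sum_jw_j\le2\bar w$ and $-\delta_0\le u_j+1-x\le2$ for all $j$. Part (i) below is a quantitative form of the averaging property that underlies \cite{TWG,TW,D,MT10,JMT}.

\begin{lemma}
(i) Finite changes of $x$ and of the $u_j$ change $\Psi$ by $p_0\Delta x+\sum_jp_j\Delta u_j$, where $p_0+\sum_jp_j=1$, $p_0\ge c$ and $cw_j\le p_j\le Kw_j$.

(ii) Adding a pulse of weight $w$, or raising a weight by $w$, raises $\Psi$ by an amount in $[cw,Kw]$.

(iii) Number the pulses in order of arrival, let $S_r$ consist of the first $r$, and put $G_r(x)=\Psi(\Psi(x;S_r)+1;S\setminus S_r)$. Then $G_{r+1}(x)\ge G_r(x)+cw_{r+1}$ whenever both sides are defined.
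\end{lemma}

\begin{proof}
All phases that occur are at most $2$ and have $U\ge U(-\delta_0)-2\bar w$. They therefore lie in a fixed compact set. On it, $H_w'=U'/(U'\circ H_w)$ obeys $cw\le1-H_w'\le Kw$ and $H_w'\ge e^{-Kw}$, and $\partial_wP_w\in[c,K]$. The map for one pulse has derivative $H_w'$ in $x$ and $1-H_w'$ in $u$. Simultaneous pulses commute, so $\Psi$ is continuous. Along a segment the order of arrival changes only finitely often. The chain rule and integration give (i) and (ii).

For (iii), put $\phi=u_{r+1}-\Psi(x;S_r)$ and $w=w_{r+1}$. After pulse $r+1$ and the reset, the two scheduled times differ by $P_w(\phi+1)-P_w(\phi)=\int_\phi^{\phi+1}(1-H_w')\ge cw$. The remaining pulses multiply this difference by a factor $p_0\ge c$.
\end{proof}

Randomness enters through the following properties.

\begin{lemma}
Fix $\delta>0$ and an integer $\ell>3/\alpha$. With probability tending to one:

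(i) All in-degrees and out-degrees are $(1+o(1))k$, and all entries of $(C/k)^\ell$ exceed $1/(2N)$.

(ii) $\max_i(\pm g_i)=(1+o(1))R$ for both signs, and $\max_{j\to i}(g_i-g_j)=(\sqrt{2(1+\gamma)}+o(1))R$.

(iii) Every oscillator has $o(k)$ inputs with $|g_j|>\delta R$.

(iv) If $k\tau\to\infty$, every oscillator has at most $m:=\lceil k\tau N^{-\delta^2/2}+6/\delta^2\rceil=o(k\tau)$ inputs with $|g_j|>(\beta+\delta)R$. If also $\beta\ge2\delta$, it has at least $k\tau N^{\delta^2}$ inputs with $g_j<-(\beta-\delta)R$.
\end{lemma}

\begin{proof}
The degrees follow from Chernoff's bound. The matrix Bernstein inequality \cite{Tropp} states that independent centered $N\times N$ matrices $Z_l$ with $\|Z_l\|\le1$ and $\|\sum\mathbb EZ_lZ_l^T\|,\|\sum\mathbb EZ_l^TZ_l\|\le k$ satisfy $\Pr(\|\sum Z_l\|\ge y)\le2Ne^{-y^2/(2k+2y/3)}$. Apply it to the single entries of $C-\mathbb EC$ with $y=k^{2/3}$. This gives $C/k=\Pi+V$ with $\Pi=\mathbf 1\mathbf 1^T/N$ and $\|V\|\le2N^{-\alpha/3}$. The row and column sums of $V$ are $o(1)$, and its absolute row and column sums are at most $3$. Hence $V^h\mathbf 1$ and $\mathbf 1^TV^h$ have entries $o(1)$ for $1\le h\le\ell$. In the expansion of $(\Pi+V)^\ell$, every mixed product therefore has entries $o(1/N)$. So does $V^\ell$, by the norm bound. This proves (i).

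Now condition on such a graph. The $g_i$ are then independent. The moderate deviation theorem \cite{DZ} states that a sum of $n$ i.i.d.\ bounded centered variables of variance $v$ exceeds $y\sqrt{nv}$ with probability $e^{-(1+o(1))y^2/2}$ if $y\to\infty$ and $y=o(\sqrt n)$. Thus
\begin{equation}
\Pr(\pm g_i>uR)=N^{-u^2+o(1)}
\label{tail}
\end{equation}
uniformly in $i$ and in $u$ on compact subsets of $(0,\infty)$. This gives the first claim of (ii).

There are $N^{1+\gamma+o(1)}$ edges, and the scalar Bernstein inequality gives $\Pr(g_i-g_j>uR)\le N^{-u^2/2+o(1)}$. This bounds the maximum over edges from above. For the lower bound take $u=\sqrt{(1+\gamma)/2}-\delta'$ with small fixed $\delta'>0$, and count the edges with $g_i>uR$ and $g_j<-uR$. The mean count is $\mu=N^{1+\gamma-2u^2+o(1)}\to\infty$. Edges without a common vertex are independent, and opposite edges cannot both be counted. So the variance is at most $\mu+Nk^2N^{-3u^2+o(1)}$, which is $o(\mu^2)$ because $u\le1-\delta'$. Chebyshev's inequality completes (ii).

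In (iv), each input has $|g_j|>(\beta+\delta)R$ with probability at most $q=\tau N^{-\delta^2+o(1)}$. The probability that $m$ inputs of $i$ do so is at most $(ek_iq/m)^m\le N^{-\delta^2m/3}\le N^{-2}$, and we sum over $i$. The same computation with $(\beta,\tau)$ replaced by $(0,1)$ gives (iii). Finally, the mean number of inputs with $g_j<-(\beta-\delta)R$ is at least $k\tau N^{3\delta^2-o(1)}$, and Chernoff's bound applies.
\end{proof}

We assume these properties from now on. In particular $c/k\le w_{ij}\le K/k$ on every edge.

Consider a volley that starts from scheduled times $x$ with no pulse in transit. Its firing times obey $t\ge x$ and $\min t=\min x$, so $\osc x\le\osc t$. If $\osc t\le\delta_0$, all its pulses arrive before any oscillator fires again. Let $A_i\subset I_i$ be the senders of the early pulses at $i$. Then the firing times and the next scheduled times are
\begin{equation}
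t_i=\Psi(x_i;A_i),\qquad x_i'=\Psi(t_i+1;I_i\setminus A_i),
\label{map}
\end{equation}
where pulse $j$ has weight $w_{ij}$ and arrival time $t_j+\tau$. Lemma 1(ii) and $t\ge x$ also give a rule that we use repeatedly when $\osc x=o(1)$ and $m=o(k)$:
\begin{quote}
(S) If all but at most $m$ inputs of $i$ have $x_j+\tau>x_i+Km/k$, then only the exceptional pulses can be early at $i$, and $t_i\le x_i+Km/k$.
\end{quote}

Call a family $A=(A_i)$ \emph{admissible} if all $|A_i|\le m$, for a given $m=o(k)$, and if $A_j=\emptyset$ whenever $j$ belongs to some $A_i$. For such a family, (\ref{map}) defines a continuous map $x'=F^A(x)$ on $\{\osc x\le\delta_0/2\}$, whether or not $A$ lists the pulses that are actually early. Write $F$ for the map with all $A_i$ empty. By Lemma 1(i) and (iii), every actual volley of extent at most $\delta_0/2$ satisfies
\begin{equation}
x'\ge F(x).
\label{lower}
\end{equation}

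\begin{lemma}
(i) For admissible $A$ one has $F^A(x)-F^A(y)=M(x-y)$, where $M$ is a stochastic matrix with $cC_{ij}/k\le M_{ij}\le K/k$ for $i\ne j$. In particular $M_{ii}\le1-c$.

(ii) There is $\rho<1$, independent of $N$, such that every recursion $z(n+1)=M(n)z(n)+b(n)$ with such matrices obeys
\begin{equation}
\osc z(n)\le\rho^{\lfloor n/\ell\rfloor}\osc z(0)+K\max_{n'<n}\osc b(n').
\label{mix}
\end{equation}

(iii) If $x(n+1)=F^A(x(n))$ for all large $n$, then $x(n)-nT$ converges, for some $T$, to a solution of $F^A(x)=x+T$.

(iv) Put $T_0=1+\tau-H_{\bar w}(\tau)$ and $\lambda=U'(\tau)/U'(H_{\bar w}(\tau))\in[c,1-c]$. Uniformly in $a\in[0,1]$,
\begin{equation}
F(ag)=T_0+(1-\lambda+\lambda a)g+o(R).
\label{lin}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma 1(i), the two steps of (\ref{map}) act on differences through stochastic matrices. Their diagonal entries are at least $c$ and their other entries at most $K/k$. Each edge has an entry of at least $c/k$ in one of the two. Their product has the properties in (i).

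By Lemma 2(i), a product of $\ell$ such matrices has all entries at least $c^\ell/(2N)$. It contracts $\osc$ by the factor $\rho=1-c^\ell/2$. Summing a geometric series gives (ii).

In (iii), the increments $x(n+1)-x(n)$ obey the recursion with $b=0$. The intervals spanned by their entries are nested and shrink exponentially to a point $T$. Hence $x(n)-nT$ converges.

For (iv), note that $F_i(0)=1+\tau-H_{W_i}(\tau)=T_0+(1-\lambda)g_i+o(R)$. By Lemma 1(i), $F_i(ag)-F_i(0)=ap_0g_i+a\sum_jp_jg_j$. The sum is $o(R)$ by Lemma 2(ii) and (iii), since $\delta$ is arbitrary. The coefficient $p_0$ is an average of products $\prod_lU'(\phi_l^-)/U'(\phi_l^+)$, where $\phi_l^\mp$ are the phases just before and after the $l$-th pulse. The gaps $\phi_{l+1}^--\phi_l^+$ add up to $O(R)$. The first phase is $\tau+O(R)$ and the last is $H_{\bar w}(\tau)+O(R)$. So the product telescopes to $\lambda+O(R)$.
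\end{proof}

Write $a_n=1-(1-a)\lambda^n$, so that $F(a_ng)=T_0+a_{n+1}g+o(R)$. By (\ref{mix}), the iterates of $F$ from $0$ stay within $o(R)$ of $(1-\lambda^n)g$ up to a shift. Lemma 3(iii) then yields a reference pattern
\begin{equation}
F(x^*)=x^*+T^*,\qquad x^*=g+o(R).
\end{equation}
It need not be an orbit of the network, since it ignores early pulses.

\begin{proof}[Proof of Theorem 1(a)]
Here $BR\le(1-\eta)\tau$. Let $x(n)$ be the scheduled times before volley $n$. As long as each step satisfies $x(n+1)=F(x(n))+o(R)$, Eqs.~(\ref{init}), (\ref{mix}) and (\ref{lin}) give, after a shift that depends on $n$,
\begin{equation}
|x_i(n)-a_ng_i|\le\eta R/10+o(R).
\label{track}
\end{equation}
If $k\tau\to0$ or $\tau\ge3R$, then (\ref{track}) and Lemma 2(ii) imply $x_i(n)-x_j(n)<\tau$ on every edge. No pulse is early, so by induction the dynamics is $F$ forever, and we may pass to Step 4. In Steps 1 to 3 we assume $k\tau\to\infty$ and $\tau<3R$.

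\emph{Step 1: Early pulses are confined to two small sets.} Take $\delta=\eta/2$ in Lemma 2(iv) and let $X_\pm=\{i:\pm g_i>(\beta+\eta/2)R\}$. Since $k\tau^2\le9kR^2=O(\ln N)$, the definition of $m$ gives
\begin{equation}
m/k=o(R),\qquad \nu:=(m/k)^2=o(1/k).
\label{nu}
\end{equation}
Assume (\ref{track}) at step $n$, and note that $\tau\ge(1+\beta+\eta)R$. Pulses from outside $X_-$ arrive after $(1+2\eta/5-o(1))R$, while all $x_i\le(1+\eta/10+o(1))R$. By (S), $A_i\subset X_-$ for all $i$. Moreover, all pulses arrive after $(\beta+9\eta/10-o(1))R$, while $x_i\le(\beta+3\eta/5+o(1))R$ outside $X_+$. Hence $A_i=\emptyset$ for $i\notin X_+$.

The family $A(n)$ of early pulses is thus admissible. By Lemma 1, $b(n)=x(n+1)-F(x(n))$ satisfies
\begin{equation}
b_i(n)=O(m/k)\ \text{ for } i\in X_+,\qquad b_i(n)=O(\nu)\ \text{ for } i\notin X_+ .
\label{source}
\end{equation}
Indeed, for $i\notin X_+$ the only change is that at most $m$ pulses, of weight $O(1/k)$ each, are shifted by $O(m/k)$. By (\ref{nu}), this closes the induction, and (\ref{track}) holds for all $n$.

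\emph{Step 2: The feedback is weaker than a single pulse.} The deviation $z(n)=x(n)-x^*-nT^*$ obeys $z(n+1)=M(n)z(n)+b(n)$. Split it as $z=z'+z''$, where $z'$ vanishes outside $X_+$, $z'(0)=0$, and $z_i'(n+1)=M_{ii}(n)z_i'(n)+b_i(n)$ on $X_+$. Since $M_{ii}\le1-c$, we have $z'=O(m/k)$. The remainder $z''$ obeys the recursion with matrices $M(n)$ and source
\[
\sum_{j\in X_+\cap I_i}M_{ij}(n)z_j'(n)+b_i(n)\,\mathbf 1_{i\notin X_+}=O(\nu).
\]
Here we used that the off-diagonal entries of the matrix belonging to $F$ vanish off the edges. By (\ref{mix}), $\osc z''(n)=O(\nu)$ for all large $n$. Then also $z_1''(n+1)-z_1''(n)=O(\nu)$.

From now on take $n$ this large and measure the times of volley $n$ from $nT^*+z_1''(n)$. In this frame
\begin{equation}
t_j(n)=x_j^*+O(\nu)\ \text{ for } j\notin X_+,\qquad t_j(n)=x_j^*+O(m/k)\ \text{ for } j\in X_+ .
\label{frame}
\end{equation}

\emph{Step 3: The early pulses stop changing.} Fix $i\in X_+$ and let $y(n)$ be its scheduled time in this frame. Number its inputs once and for all by their reference arrival times $x_j^*+\tau$, denoted $u_1\le u_2\le\dots$.

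An early pulse postpones the firing to at least $c/k$ after its own arrival. Its sender lies in $X_-$, so all senders with smaller numbers lie outside $X_+$, because $x^*=g+o(R)$. By (\ref{frame}) their pulses arrive at most $O(\nu)$ later than the early one. By (\ref{nu}) they are early too. The early pulses are therefore exactly those numbered $1,\dots,r(n)$, for some $r(n)\le m$.

Define $G_r$ as in Lemma 1(iii), using the reference arrival times. Then (\ref{frame}) gives
\begin{equation}
y(n+1)=G_{r(n)}(y(n))-T^*+O(\nu).
\label{single}
\end{equation}
For any value $r\ge1$ taken by the count, put $Q_r(y)=\min_{l\le r}[\Psi(y;S_{l-1})-u_l]$, again with the reference times. This function increases with slope between $c$ and $1$. We claim that
\begin{equation}
r(n)<r\ \Rightarrow\ Q_r(y(n))\le K\nu,\qquad\qquad r(n)\ge r\ \Rightarrow\ Q_r(y(n))\ge-K\nu .
\label{test}
\end{equation}
The first implication holds because pulse $r(n)+1$ is not early. For the second, let $l\le r$ and consider the first pulse to arrive among those numbered $l$ or higher. It is early, and it arrives after $u_l-O(\nu)$. Only pulses of $S_{l-1}$ precede it, so the scheduled time at its arrival is at most $\Psi(y(n);S_{l-1})+O(\nu)$. This scheduled time exceeds the arrival time, which proves the claim.

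Suppose now that the count increases, $r(n)<r:=r(n+1)$. Write $y=y(n)$ and $y'=y(n+1)$. By (\ref{test}), $y'\ge y-K\nu$. Let $n'\ge n+1$ be any step with $r(n')\ge r$ and $y(n')\ge y'$. Lemma 1 and (\ref{single}) give
\begin{equation}
y(n'+1)\ \ge\ G_r(y')-T^*-K\nu\ \ge\ G_{r(n)}(y)-T^*+\frac ck-K\nu\ \ge\ y'+\frac ck-K\nu .
\end{equation}
Since $\nu=o(1/k)$ and $Q_r(y')\ge-K\nu$, it follows that $y(n'+1)\ge y'$ and $Q_r(y(n'+1))\ge c/k$. By (\ref{test}), $r(n'+1)\ge r$. By induction from $n'=n+1$, the count never again falls below $r$. It can therefore increase at most $m$ times, and it is eventually constant. This holds for each $i\in X_+$, so $A(n)$ is eventually a fixed admissible family $A$.

\emph{Step 4: The limit is a stable orbit.} By Lemma 3(iii), $x(n)-nT$ converges to a solution of $F^A(x)=x+T$. The firing times converge as well. Since $t_i-x_i=o(R)$, Eq.~(\ref{track}) with the initial error removed by (\ref{mix}) gives (\ref{shape}).

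It remains to exclude that the limit lies on a discontinuity of the return map. Call a solution \emph{degenerate} if
\begin{equation}
\Psi(x_i;A')=t_j+\tau\quad\text{for some } i,\ A'\subset A_i,\ j\in I_i\setminus A'.
\label{deg}
\end{equation}
We show that, given the graph, almost surely no admissible $A$ has a degenerate solution. Lemma 3(i) and (ii) hold for all weights with $|J_{ij}|\le1$. Fix $A$, $i$, $A'$, $j$ and some $l\in I_i\setminus A_i$. Suppose that two different values of $w_{il}$, with all other weights equal, both have solutions satisfying (\ref{deg}).

The weight $w_{il}$ enters only the second equation of (\ref{map}) for oscillator $i$. By Lemma 1(ii), the difference $z$ of the two solutions therefore obeys $z+\Delta T=Mz+he_i$ with $h>0$, where $e_i$ is the $i$-th unit vector. Write $z=he_i/(1-M_{ii})+\tilde z$. As the off-diagonal entries of $M$ are at most $K/k$, we get $\tilde z+\Delta T=M\tilde z+O(h/k)$. By (\ref{mix}), $\osc\tilde z=O(h/k)$.

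The left side of (\ref{deg}) depends on $x_i$ with a coefficient of at least $c$, and the right side with a coefficient of at most $K/k$. Neither depends directly on $w_{il}$. Their difference thus changes by at least $ch-O(h/k)>0$, a contradiction. So the closed set of weights admitting this degeneracy meets every line in the direction $w_{il}$ at most once. By Fubini's theorem it has probability zero, and there are finitely many choices of $A,i,A',j$.

The limit satisfies the weak forms of the inequalities that define the early pulses. For $j\in A_i$, the scheduled time of $i$ after the pulses that strictly precede $j$ is at least $t_j+\tau$. For $j\in I_i\setminus A_i$, we have $t_i\le t_j+\tau$. By nondegeneracy all of these are strict. They persist in a neighborhood, also when simultaneous arrivals separate, because an additional preceding pulse only raises the scheduled time. The actual return map therefore equals $F^A$ near the limit, which is thus a periodic orbit. By Lemma 3(i) small perturbations stay in this neighborhood, and by (\ref{mix}) they decay like $\rho^{n/\ell}$ up to a time shift.
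\end{proof}

We now turn to disorder above the threshold.

\begin{proof}[Proof of Theorem 1(b)]
Here $BR\ge(1+\eta)\tau$. In particular $\tau\le2R\le N^{-\alpha/3}$, so $\beta\ge c$. Let $n_1$ be the first $n$ with $a_nBR\ge(1+\eta/2)\tau$. Since $a_n\ge1-\lambda^n$, it is bounded by a constant $n_0$. Suppose that the volleys $0,\dots,n_1$ all have extent at most $L\tau$. We measure the times of volley $n$ from $nT_0$. For $n\ge1$ we have $a_n\ge1-\lambda$, so that errors $o(R)$ are $o(a_nR)$.

Let $k\tau\to0$. An early pulse would force an extent of at least $c/k>L\tau$, so none occurs. Then $x(n_1)$ results from iterating $F$, and $|x_i(n_1)-a_{n_1}g_i|\le\eta\tau/10+o(a_{n_1}R)$. By Lemma 2(ii), some edge has
\[
x_i(n_1)-x_j(n_1)\ge(1-o(1))\,a_{n_1}BR-\eta\tau/5>\tau .
\]
Its pulse is early, a contradiction.

Let $k\tau\to\infty$, and fix $\delta$ with $\delta\le\eta/(10L)$ and $2\delta\le\beta$. We show by induction that, for $n\le n_1$ and with $E=\eta\tau/10+o(\tau)+o(a_nR)$,
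\begin{equation}
x_i(n)\ge a_ng_i-E\ \text{ for all }i,\qquad x_i(n)\le a_ng_i+E\ \text{ if } g_i\le\delta R .
\label{ind}
\end{equation}
This holds for $n=0$. Whenever it holds, $\osc x(n)\le L\tau$ and Lemma 2(ii) imply $a_nR\le L\tau$. Hence $E=\eta\tau/10+o(\tau)$ and $\delta a_nR\le\eta\tau/10$. By Lemma 2(iv), all but $m=o(k\tau)$ inputs of any oscillator have $x_j+\tau\ge\tau-a_n\beta R-\eta\tau/5-o(\tau)$. So (S) gives
\begin{equation}
t_i(n)=x_i(n)+o(\tau)\quad\text{whenever}\quad x_i(n)\le\tau-a_n\beta R-\eta\tau/4 .
\label{ontime}
\end{equation}

For $n<n_1$ we have $a_n\beta R\le(1+\eta/2)\tau\beta/(1+\beta)\le5\tau/8$. Thus (\ref{ontime}) applies to all oscillators with $g_i\le\delta R$. The others make up $o(k)$ of the inputs of any oscillator, and they fire within $O(\tau)$ of $a_ng_j$ by the assumed bound on the extent. For $g_i\le\delta R$, Lemma 1 now yields $x_i'\le F_i(t(n))\le F_i(a_ng)+E+o(\tau)$. For all $i$, Eq.~(\ref{lower}) yields $x_i'\ge F_i(a_ng)-E$. Together with (\ref{lin}), this proves (\ref{ind}) at step $n+1$.

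At $n=n_1$, every oscillator with $g_j<-(\beta-\delta)R$ has $x_j\le-a_n\beta R+\eta\tau/5+o(\tau)$, so (\ref{ontime}) applies to it. Its pulse arrives by
\[
\tau-a_n\beta R+\eta\tau/5+o(\tau)\le a_nR-3\eta\tau/10+o(\tau).
\]
But $x_{i_*}\ge a_nR-\eta\tau/10-o(\tau)$. By Lemma 2(iv), $i_*$ receives at least $k\tau N^{\delta^2}$ early pulses. They postpone it by at least $c\tau N^{\delta^2}>L\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Condition (\ref{window}) reads $(1+\beta)R\ge(1+\eta)\tau$ and $2\beta R\le(1-\eta)\tau$. As before $\beta\ge c$, so $R$ is of order $\tau$. Fix $\delta$ with $\delta R\le\eta\tau/10$ and $2\delta\le\beta$. The core is the complement of $X=\{i:g_i>(\beta+\delta)R\}$. Counting the edges that leave the vertices of $X$ gives $|X|\le2Nm/k=o(\tau N)$.

Call the pulses sent by $X$ \emph{stray}. Firings of one oscillator are at least one time unit apart. So in a bounded time interval any oscillator receives stray weight $O(m/k)=o(\tau)$. Consider an oscillator that fires once per core volley. It receives a bounded weight between firings, so its phase stays in a fixed compact set. Each stray pulse then raises its scheduled time by $O(1/k)$, and other pulses do not amplify the change because $0<H_w'\le1$. Stray pulses thus contribute $o(\tau)$ per cycle, whenever they arrive.

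Define vectors $\tilde x(n)$ and times $\sigma_n$ as follows. Let $\sigma_0$ be the initial time and $\tilde x(0)=x(0)$. Put $\sigma_{n+1}=\min_iF_i(\tilde x(n))-1/2$. On the core, let $\tilde x_i(n+1)$ be the actual scheduled time at $\sigma_{n+1}$. On $X$, put $\tilde x_i(n+1)=F_i(\tilde x(n))$. We claim that, after a shift that depends on $n$,
\begin{equation}
|\tilde x_i(n)-a_ng_i|\le\eta\tau/10+o(\tau)\quad\text{for all } i \text{ and } n.
\label{core}
\end{equation}

Assume this at step $n$. Core oscillators are then scheduled before $\beta R+\eta\tau/5+o(\tau)$. Core pulses from senders with $g_j\ge-(\beta+\delta)R$ arrive after $\tau-\beta R-\eta\tau/5-o(\tau)\ge\beta R+4\eta\tau/5-o(\tau)$. All other pulses have total weight $o(\tau)$. So every core oscillator fires at $\tilde x_i(n)+o(\tau)$, having received early weight $o(\tau)$. By Lemma 1, it fires exactly once in $[\sigma_n,\sigma_{n+1})$, and $\tilde x(n+1)=F(\tilde x(n))+O(m/k)$. Eqs.~(\ref{mix}) and (\ref{lin}) close the induction. This proves the statement on the core.

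Suppose that, for all large $n$, oscillator $i_*$ fires exactly once in $[\sigma_n,\sigma_{n+1})$, within $c_0$ of the core volley. Let $y(n)$ be its scheduled time at $\sigma_n$. Before the core pulses arrive, only stray pulses can postpone it. Hence $y(n)$ lies within $2c_0$ of the volley, and Lemma 1 applies if $c_0\le\delta_0/8$. As in (\ref{lower}), $y(n+1)$ is at least $F_{i_*}-o(\tau)$, where $F$ is evaluated at $\tilde x(n)$ with its entry $i_*$ replaced by $y(n)$. Therefore $D(n)=\max(\tilde x_{i_*}(n)-y(n),0)$ obeys $D(n+1)\le(1-c)D(n)+o(\tau)$.

For large $n$, in the frame of (\ref{core}), this gives $y(n)\ge R-\eta\tau/10-o(\tau)$. Pulses from senders with $g_j<-(\beta-\delta)R$ arrive by $\tau-\beta R+\eta\tau/5+o(\tau)\le R-4\eta\tau/5+o(\tau)$. They are early and postpone $i_*$ by at least $c\tau N^{\delta^2}$. All core pulses arrive within a time $O(\tau)$, so all of them are early. Their weight is $\bar w-o(1)$, and they postpone $i_*$ by at least a constant that does not depend on $c_0$. For small $c_0$ this is a contradiction.
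\end{proof}

To summarize, under the assumptions (\ref{ass}) the patterns that grow out of synchrony have a sharp threshold, given by (\ref{crit}). Below it they are reached from synchrony, are exactly periodic, and are stable at a rate independent of the network size. Their critical extent, measured in units of the delay, depends on neither the interaction function nor the distribution of the disorder. It is set by the competition between the slowest oscillator and the leading edge of the volley.

The state described in Theorem 2 resembles the coexistence of locked and unlocked subpopulations found for excitatory global coupling \cite{TMS} and seen in simulations of inhibitory neurons \cite{White}. It differs from the asynchronous states observed beyond the transition at $N=100$ in \cite{D}. Our results are asymptotic and make no quantitative claim at that size. They concern trajectories from near-synchronous states and do not exclude other periodic orbits above the threshold. They leave open the crossover where $k\tau$ is of order one, degrees below every power of $N$, and excitatory or mixed-sign couplings. The last case includes those simulations of \cite{D} in which $\Deps>|\hat\eps|$.

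\end{document}
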